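# Unsmoothed Spectral Correlation between Two Wigner Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two complex Hermitian $N\times N$ Wigner matrices coupled entry by entry. The joint laws of the entries are arbitrary, provided that they have bounded moments and the second moments of two GUE matrices with correlation $r\in[0,1]$. We find the covariance of the two level densities at the resolution of a single level spacing, at any two bulk energies and uniformly in $r$. At short distance it is the Simons–Altshuler function. At long distance it is the Brézin–Zee function plus explicit terms of the same order, which involve only three fourth cumulants. We also obtain the optimal rate at which the two local spectra decorrelate.

&nbsp;

Brézin and Zee [1] computed the smoothed correlation between the spectra of two random Hamiltonians $H_a=H_{0a}+s_a\varphi$, $a=1,2$. Scale both spectra to $[-2,2]$, write the energies as $\mu=2\cos\theta$ and $\nu=2\cos\phi$ with $\theta,\phi\in(0,\pi)$, and let $r=e^{-u}$ be the correlation between corresponding entries. Their result then reads
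$$
N^2\rho_c^{\rm smooth}(\mu,\nu)=\frac{-1}{16\pi^2\sin\theta\sin\phi}\sum_\pm\frac{1-\cosh u\,\cos(\theta\pm\phi)}{[\cosh u-\cos(\theta\pm\phi)]^2}.\tag{1}
$$
They derived (1) for Gaussian matrices and argued that it persists for the Wigner class. Both $u$ and the smoothing scale are held fixed as $N\to\infty$.

The opposite regime, where $u$ and $\mu-\nu$ are of order $1/N$, was studied by Simons, Lee and Altshuler [2]. Gaussian pairs are exactly solvable [3], and unsmoothed correlations of invariant ensembles have been computed with orthogonal polynomials [4]. For the Wigner class, a fourth cumulant corrects the smoothed correlation of one matrix [5], and likewise the global fluctuations of polynomials in several matrices [6]. He and Knowles [7] found the correlation of one Wigner matrix after smoothing over only $N^\epsilon$ levels. Kolupaiev [8] proved that the bulk local statistics of two matrices with $1-r\ge N^{-1+\epsilon}$ factorize, with an error $N^{-c}$ for some $c>0$.

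The last two papers are the closest to the present one. They include real symmetric matrices, and [8] allows more general means and covariances, none of which we treat. On the other hand, [7] concerns a single Hamiltonian and averages out the oscillations, while [8] gives neither the size of the correlation nor its form in the critical window $1-r\asymp1/N$. We work in the bulk, with the complex pairs defined by (2) below, and do no smoothing beyond the level spacing. Put
$$d=1-r+|E_1-E_2|.$$
We show that local observables at energies $E_1,E_2$ have covariance $O(N^\epsilon(1+Nd)^{-2})$. For the level densities we compute this covariance, for every $d$, with an error smaller by a factor $N^{-1/12}$. The entries may be discrete. The precise statement is the Theorem after (29).

The calculation is first done when the two Hamiltonians contain independent Gaussian components, using the contour integrals of Brézin, Hikami and Johansson [9]. These components are then removed by extrapolation, which plays the role of the reverse heat flow of [10] but needs no smooth density. The main difficulty is that for $1-r\ll|E_1-E_2|$ the pair has no room for independent components of the required size. We overcome it by proving that the covariance is smooth in $r$ on the much larger scale $|E_1-E_2|$.

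We first fix the definitions. A *Wigner pair* consists of Hermitian matrices $H_1,H_2$ for which the vectors $h_{ij}=((H_1)_{ij},(H_2)_{ij})$, $i\le j$, are independent and centred, with
$$
\mathbb E\,(H_a)_{ij}(H_b)_{kl}=\frac{r_{ab}}N\,\delta_{il}\delta_{jk},\qquad \mathbb E|\sqrt N h_{ij}|^p\le C_p\quad\text{for all }p.\tag{2}
$$
Here $r_{11}=r_{22}=1$ and $r_{12}=r_{21}=r=e^{-u}\in[0,1]$. The laws may depend on $i,j,N$, and $r$ may depend on $N$. The relevant fourth cumulants are
$$
\kappa_{ab}=\binom N2^{-1}\sum_{i<j}\Big(N^2\,\mathbb E|(H_a)_{ij}|^2|(H_b)_{ij}|^2-1-r_{ab}^2\Big).\tag{3}
$$
"The bulk" means a fixed compact subset of $(-2,2)$, and $E_1,E_2$ always lie in it. A *local observable* $F_a$ is a product of a fixed number of traces ${\rm tr}\,f(N(H_a-E_a))$, with real $f\in C_c^\infty(\mathbb R)$ that may differ from factor to factor.

We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^\epsilon B$ with probability $1-O(N^{-D})$ for all $\epsilon,D>0$. The notation applies also to deterministic quantities. Such bounds pass to expectations for the polynomially bounded variables used below. All estimates are uniform in $r$, in $E_a$, in the laws (given the $C_p$), and in $f$ in bounded subsets of $C_c^\infty$.

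Let $G(z)=(z-H)^{-1}$, let $\rho$ be the semicircle density, and let $m(z)=\int\rho(\lambda)(z-\lambda)^{-1}d\lambda$, so that $z=m+1/m$ and $|m|\le1$. Let $n_H(\lambda)$ be the number of eigenvalues below $\lambda$, minus $N\int_{-\infty}^\lambda\rho$. The local semicircle law and rigidity [11] state that each member $H$ of a Wigner pair has $\|H\|\le3$ with probability $1-O(N^{-D})$, and
$$
\sup_\lambda|n_H(\lambda)|\prec1,\qquad G_{ij}(z)-\delta_{ij}m(z)\prec(N|{\rm Im}\,z|)^{-1/2},\tag{4}
$$
uniformly for $|z|\le10$, $|{\rm Im}\,z|\ge N^{-1+\epsilon}$. Consequently the field
$$
X_H(z)={\rm tr}\log(z-H)-N\!\int\log(z-\lambda)\rho(\lambda)\,d\lambda=\int\frac{n_H(\lambda)}{z-\lambda}\,d\lambda\tag{5}
$$
obeys $X_H^{(k)}(z)\prec|{\rm Im}\,z|^{-k}$ for $k\ge0$ and $|{\rm Im}\,z|\ge1/N$.

To reach the level spacing, put $A_a=|G_a(E_a+i/N)|^{1/2}$ and $\Gamma=1+\max_{a,i}(A_a^2)_{ii}$. By the spectral theorem,
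$$
A_a^2\le C+C\sum_{\eta}\big(-{\rm Im}\,G_a(E_a+i\eta)\big),\qquad \eta\in\{2^k/N\le1:\ k\ge0\}.\tag{6}
$$
Since $\eta|{\rm Im}\,G_{ii}|$ increases with $\eta$, (4) gives $\Gamma\prec1$. All entries of the resolvents in (6) are bounded by $\Gamma$. The resolvent identity and (6) therefore show that $\Gamma\prec1$ survives, uniformly, any *small change*. By this we mean a change of size at most $N^{-1/4}$ in boundedly many entries.

The Helffer–Sjöstrand formula gives
$$
{\rm tr}\,f(N(H_a-E_a))=\int\chi(\xi)\,N^{-1}{\rm tr}\,G_a(E_a+\xi/N)\,d^2\xi,\tag{7}
$$
with $\chi$ compactly supported and vanishing to infinite order on the real axis. In this integral, both $G_a$ and $G_a^2/N$ have the form $A_aUA_a$ with $\|U\|\le C|{\rm Im}\,\xi|^{-2}$.

Call a smooth function $P$ of the pair *tame* if each derivative in the entries, including $P$ itself, is bounded everywhere by a power of $N$, and is $\prec1$ at every Wigner pair, uniformly under small changes. Derivatives of $N^{-1}{\rm tr}\,G$ are sums of products of entries of $G$ and $G^2/N$. Hence $F_1$, $F_2$ and $F_1F_2$ are tame.

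We start the calculation with smooth observables and Gaussian matrices. Fix a small $\delta>0$. Throughout,
$$
N^{-1+\delta}\le t\le CN^{-\delta},\qquad \Psi=(Nt)^{-1/2}.\tag{8}
$$
Let $W$ be a Wigner pair with parameters $r^W,\kappa^W_{ab}$, and put $L=\sum_a\int X_{W_a}\,d\sigma_a$. The complex measures $\sigma_a$ have bounded total variation, and live where ${\rm Re}\,z$ is in the bulk and $|{\rm Im}\,z|\asymp t$. They are symmetric under complex conjugation, so that $L$ is real. Let $\tilde L$ be the same expression in Gaussian fields $\tilde X_a$ with
$$
\mathbb E\tilde X_a(z)=-\tfrac14\kappa^W_{aa}m^4,\qquad
{\rm Cov}(\tilde X_a(z),\tilde X_b(z'))=-\log(1-r^W_{ab}mm')+\tfrac12\kappa^W_{ab}m^2m'^2.\tag{9}
$$
Here $m=m(z)$, $m'=m(z')$, and the covariance is bilinear. Such fields exist as random power series in $m$, because $(r_{ab}^2+\kappa_{ab})$ is an average of covariance matrices. Our first goal is
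$$
\mathbb Ee^{iL}=\mathbb Ee^{i\tilde L}+O_\prec(\Psi).\tag{10}
$$

For a Gaussian pair we use characteristics, as in [12]. By continuity we may assume $r^W>0$. Let $B$ be Hermitian Brownian motion, with $B(1)$ a GUE matrix. Realize $W_1,W_2$ as the stationary solution of $dW=-W\,d\tau+\sqrt2\,dB$ at the times $\tau_1=0$ and $\tau_2=\log r^W$. For $z$ in the support of $\sigma_a$ and $\tau\le\tau_a$, define $z_\tau$ by $m(z_\tau)=e^{\tau-\tau_a}m(z)$. Then $\dot z_\tau=2m(z_\tau)-z_\tau$, and Itô's formula gives
$$
d\big[X_{W(\tau)}(z_\tau)\big]=-N^{-1}X'_{W(\tau)}(z_\tau)^2\,d\tau-\sqrt2\,{\rm tr}\big(G(z_\tau)\,dB\big).
$$
The field tends to zero in probability as $\tau\to-\infty$. Since $|{\rm Im}\,z_\tau|\asymp\sinh(t+\tau_a-\tau)$, the integrated drift has $L^1$ norm $\prec\Psi^2$. Up to this error, $L$ is the final value of the real martingale $M$ with
$$
dM=-\sqrt2\,{\rm tr}\big(g_\tau(W)\,dB\big),\qquad g_\tau(\lambda)=\sum_a1_{\tau\le\tau_a}\int\frac{\sigma_a(dz)}{z_\tau-\lambda}.
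$$
Its bracket has rate $2N^{-1}{\rm tr}\,g_\tau(W)^2$. This differs from $2\int g_\tau^2\rho$ by at most $2N^{-1}\sup|n_W|\int|(g_\tau^2)'|$, whose expected time integral is $\prec\Psi^2$. Thus $\psi=\mathbb Ee^{iM_\tau}$ solves $\dot\psi=-(\int g_\tau^2\rho)\psi$ up to an error of integral $\prec\Psi^2$. The coefficient is nonpositive, so the error is not amplified. Finally,
$$
\int\frac{\rho(\lambda)\,d\lambda}{(z-\lambda)(z'-\lambda)}=\frac{mm'}{1-mm'},
$$
and twice the integral of this along the characteristics is the logarithm in (9). This proves (10) for Gaussian pairs.

To pass to other distributions we refine the replacement method of [13]. The refinement is a gain from indices that occur an odd number of times, related to the unmatched indices of [14]. Let $D_i$ change the sign of the off-diagonal entries in row and column $i$ of both matrices. Suppose that a tame $P$ is odd under $D_i$ for each of $n$ chosen indices $i$. Let $H^\circ$ be a Wigner pair with boundedly many entries set to zero. We claim that
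$$
\mathbb EP(H^\circ)\prec N^{-n/2}.\tag{11}
$$

Regard the entries $e=\{i,j\}$ as edges, and split the law of each $h_e$ into its even and odd parts under $h_e\to-h_e$. The even part is a probability law with the same second moments. The odd part is dominated by the even part, and annihilates polynomials of degree at most two.

Take a chosen index $i$, and replace the laws of the off-diagonal edges at $i$ by their even parts, one at a time. When all have been replaced, the integral of $P$ vanishes by oddness. So the original integral is a sum of terms in each of which one edge at $i$ carries its odd part. Mark that edge. Repeat with a chosen index not yet met by a marked edge, until none is left.

Suppose that a resulting term has $n_1$ marked edges meeting one chosen index and $n_2$ meeting two. Then $n_1+2n_2\ge n$, and there are $O(N^{n_1})$ such terms. Taylor's formula to third order in each marked entry bounds each term by $O_\prec(N^{-3(n_1+n_2)/2})$. This proves (11).

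Now let $V$ be an independent Gaussian pair with the same $r$ as $H$, and put $H^\tau=e^{-\tau}H+\sqrt{1-e^{-2\tau}}\,V$. This flow preserves $r$ and multiplies $\kappa_{ab}$ by $e^{-4\tau}$. If $P$ is tame and invariant under all the $D_i$, then
$$
\frac{d^k}{d\tau^k}\,\mathbb EP(H^\tau)\prec1\qquad\text{for every fixed }k,\text{ uniformly in }\tau\ge0.\tag{12}
$$

Indeed, the derivative is $\mathbb E(\sum_e\mathcal L_e)^kP$, where $\mathcal L_e$ is the Ornstein–Uhlenbeck generator of $h_e$. Consider a term $\prod_j\mathcal L_{e_j}^{k_j}$ with distinct $e_j$ and $k_j\ge1$, and expand $P$ about $h_{e_1}=h_{e_2}=\dots=0$. A Taylor remainder of order $4k+2$ contributes $O_\prec(N^{-2k-1})$, which is negligible after summing over the edges. A monomial $\prod_jh_{e_j}^{\alpha_j}$ contributes
$$
\mathbb E\,\partial^\alpha P(H^{\tau\circ})\;\prod_j\frac1{\alpha_j!}\,\partial_\tau^{k_j}\,\mathbb E(h^\tau_{e_j})^{\alpha_j}.
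$$
The $j$th factor is $O(N^{-|\alpha_j|/2})$, and vanishes unless $|\alpha_j|\ge3$.

In the graph formed by the $e_j$, a component with $c\ge2$ edges has at most $c+1\le3c/2$ vertices. The sum over its vertices is therefore paid for by these factors. The same holds for an isolated diagonal entry, and for an isolated edge with $|\alpha_j|\ge4$. An isolated off-diagonal edge with $|\alpha_j|=3$ leaves an excess $N^{1/2}$. But $\partial^\alpha P$ is then odd at both of its endpoints, and (11) gains $N^{-1}$ for every such edge. This proves (12).

For $k=1$ the same count leaves only the quartic terms:
$$
\frac d{d\tau}\mathbb EP(H^\tau)=\sum_{i<j}\sum_{|\alpha|=4}\frac{\partial_\tau\mathbb E(h^\tau_{ij})^\alpha}{\alpha!}\;\mathbb E\,\partial^\alpha_{h_{ij}}P(H^\tau)+O_\prec(N^{-1/2}).\tag{13}
$$
The count also applies when entries are replaced one at a time. If two Wigner pairs have the same $r$, and all fourth moments of their $\sqrt Nh_{ij}$ agree within $\gamma_0$, then
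$$
\mathbb EP(H)-\mathbb EP(H')\prec\gamma_0+N^{-1/2}.\tag{14}
$$

We can now finish the proof of (10). The function $e^{iL}$ is tame and invariant. Changing $(W_a)_{ij}$ by $h_a$, for $i<j$, changes $X_{W_a}(z)$ by
$$
\log\big[(1-h_aG_{ji})(1-\bar h_aG_{ij})-|h_a|^2G_{ii}G_{jj}\big].
$$
By (4), the Taylor coefficients of this expression are those of $\log(1-m^2|h_a|^2)$, up to $O_\prec(\Psi)$. Hence (13) shows that $\psi(\tau)=\mathbb Ee^{iL(W^\tau)}$ satisfies $\dot\psi=-4e^{-4\tau}\,\Xi\,\psi+O_\prec(\Psi)$, with the bounded constant
$$
\Xi=-\frac i4\sum_a\kappa^W_{aa}\int m^4d\sigma_a-\frac14\sum_{a,b}\kappa^W_{ab}\int m^2d\sigma_a\int m^2d\sigma_b .
$$
Integrate up to $\tau=\log N$ and apply (14). We find that $\psi(0)$ is $e^\Xi$ times its Gaussian value, up to $O_\prec(\Psi)$. This is (10).

Next we express local observables through the field $X$, for one matrix $e^{-t}W+\sqrt{1-e^{-2t}}\,V$ with $V$ an independent GUE matrix. Write it as $e^{-t}(W+B(s))$, with $s=e^{2t}-1$. For fixed $W$, the eigenvalues of $W+B(s)$ form a determinantal process in space and time [15, Proposition 2.1], with kernel
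$$
K(s,x;s',x')=\frac{N}{(2\pi i)^2\sqrt{ss'}}\int\! dw\oint\!\frac{dz}{w-z}\,\frac{e^{N(w-x')^2/2s'}\det(w-W)}{e^{N(z-x)^2/2s}\det(z-W)}-1_{s>s'}\frac{e^{-N(x-x')^2/2(s-s')}}{\sqrt{2\pi(s-s')/N}}.\tag{15}
$$
Here $z$ circles the spectrum counterclockwise, and $w$ runs up a vertical line outside that loop.

Given $\zeta$ in the upper half plane, move the $w$ line to pass through $\zeta$, and open the loop into the horizontal lines through $\zeta$ and $\bar\zeta$. Let $I$ be the first term of (15) taken over these crossing contours. Collecting the residue at $z=w$, and writing the last term of (15) as a Gaussian integral, we get
$$
K=I+\frac N{2\pi i\sqrt{ss'}}\Big(\int_{\bar\zeta}^{\zeta}-\,1_{s>s'}\int_{{\rm Re}\,\zeta+i\mathbb R}\Big)e^{q(w)}dw,\qquad q(w)=\frac{N(w-x')^2}{2s'}-\frac{N(w-x)^2}{2s}.\tag{16}
$$

Take first $s'=s$ and $x'=x=e^t\mu$, with $\mu=2\cos\theta$ in the bulk. The integrand of $I$ is
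$$
\frac{e^{N[S(w)-S(z)]+X_W(w)-X_W(z)}}{w-z},\qquad S(z)=\frac{(z-x)^2}{2s}+\frac{m(z)^2}2-\log m(z).
$$
Choose $\zeta=\zeta(\mu)=2\cosh(t+i\theta)$, so that $m(\zeta)=e^{-t-i\theta}$. Direct computation gives
$$
S'(\zeta)=0,\qquad 2\,{\rm Im}\,S(\zeta)=2\theta-\sin2\theta,\qquad \beta:=sS''(\zeta)=\frac{1-e^{-2i\theta}}{1-e^{-2t-2i\theta}},\qquad\frac{d\zeta}{d\mu}=\frac{e^t}\beta .
$$

In the closed upper half plane $|m(z)-m(\zeta)|\le C|z-\zeta|$. Hence $S(z)-S(\zeta)=(1+O(t))(z-\zeta)^2/2s$ there, and the mirror statement holds below the axis. By (5), $X_W\prec1$ on the horizontal lines. Also ${\rm Re}\,X_W\le N^\epsilon$ on the whole vertical line, with high probability, because $|\det(w-W)|$ increases with $|{\rm Im}\,w|$. So $I$ is concentrated, up to an error smaller than any power of $N$, where $w$ and $z$ are within $N^\epsilon\ell$ of $\zeta$ or $\bar\zeta$. Here $\ell=\sqrt{s/N}\asymp t\Psi$.

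For $w=\zeta+i\ell v$ and $z=\zeta+\ell v'$, the contribution is
$$
\frac i{4\pi^2\ell}\iint\frac{e^{-\beta(v^2+v'^2)/2}}{iv-v'}\Big[1+\ell X_W'(\zeta)(iv-v')+\frac{N\ell^3S'''(\zeta)}6\big((iv)^3-v'^3\big)+O_\prec(\Psi^2)\Big]dv\,dv'.
$$
The first term is odd. The third gives $v'^2-v^2+ivv'$, which also integrates to zero. What remains is $iX_W'(\zeta)/2\pi\beta+O_\prec(\Psi/t)$.

For $w$ near $\zeta$ and $z$ near $\bar\zeta$ there is no singularity, and the contribution is
$$
-\frac{\exp\{2iN\,{\rm Im}\,S(\zeta)+2i\,{\rm Im}\,X_W(\zeta)\}}{4\pi|\beta|\,{\rm Im}\,\zeta}+O_\prec(\Psi/t).
$$
The other two contributions are the complex conjugates, and the single integral in (16) equals $N\,{\rm Im}\,\zeta/\pi s$. Put $Y(\mu)={\rm Im}\,X_W(\zeta(\mu))$. The mean level density at $\mu$, given $W$, is $e^tK$, and we have shown that it equals
$$
N\rho(\mu)-\frac{Y'(\mu)}\pi-\frac{|\sinh(t+i\theta)|}{4\pi\sinh t\,\sin^2\theta}\cos\big[N(2\theta-\sin2\theta)+2Y(\mu)\big]+O_\prec(\Psi/t).\tag{17}
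$$

For $K(s,x';s,x'')$ with $x',x''=x+O(1/N)$, keep the same $\zeta$. Apart from a factor $c(x'')/c(x')$, which drops out of determinants, the integrand is multiplied by
$$
\exp\big\{(N/s)\big[(x-x'')(w-{\rm Re}\,\zeta)-(x-x')(z-{\rm Re}\,\zeta)\big]\big\}.
$$
This does not spoil the Gaussian decay. Near each pair of saddle points it is a constant of modulus one times $1+O_\prec(\Psi)$. The odd term again vanishes, so $I\prec1/t$. The single integral is $O(N)$ and does not depend on $W$. Expanding the determinants, we find for every local observable that
$$
\mathbb E[F\mid W]=\text{constant}+O_\prec(\Psi^2).\tag{18}
$$

These formulas determine the correlation for pairs of the form
$$
H_a=e^{-t}W_a+\sqrt{1-e^{-2t}}\,V_a,\tag{19}
$$
where $W$ is a Wigner pair and $V_1,V_2$ are GUE matrices independent of $W$ *and of each other*. Here $r=e^{-2t}r^W$ and $\kappa_{ab}=e^{-4t}\kappa_{ab}^W$. Given $W$, the two spectra are independent. So ${\rm Cov}(F_1,F_2)$ is the covariance of the conditional means.

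By Cauchy's formula, any bounded real combination of $Y_1(\mu)$, $tY_1'(\mu)$, $Y_2(\nu)$, $tY_2'(\nu)$ is an admissible $L$. Both expectations in (10) have derivatives $\prec1$ of every order in the coefficients of $tY_a'$. Interpolating between order zero and a high order shows that (10) may be differentiated in those coefficients, with the same error. We may therefore compute the covariance of two expressions (17) with the Gaussian fields, at a cost $O_\prec(\Psi/t^2)$.

By (9), $\tilde Y_1(\mu)$ has mean $\frac14\kappa_{11}\sin4\theta$ and variance
$$
\tfrac12\log\frac{|\sinh(t+i\theta)|}{\sinh t}+\tfrac12\kappa_{11}\sin^22\theta .
$$
Its covariance with $\tilde Y_2(\nu)$ is
$$
\mathcal C(\mu,\nu)=\frac14\log\frac{1-2r\cos(\theta+\phi)+r^2}{1-2r\cos(\theta-\phi)+r^2}+\frac{\kappa_{12}}2\sin2\theta\,\sin2\phi .\tag{20}
$$
The oscillating term of (17) becomes ${\rm Re}(\Omega_ae_a)$, where $e_a=e^{2i\tilde Y_a}/\mathbb Ee^{2i\tilde Y_a}$,
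$$
\Omega_1=\frac{-1}{4\pi\sin^2\theta}\exp\Big\{iN(2\theta-\sin2\theta)+\frac{\kappa_{11}}2\big(e^{4i\theta}-1\big)\Big\},\tag{21}
$$
and $\Omega_2$ is the same with $\phi$ and $\kappa_{22}$. The auxiliary scale $t$ has cancelled. The Gaussian identities
$$
{\rm Cov}(\tilde Y_1',e_2)=2i\,\partial_\mu\mathcal C,\qquad\mathbb Ee_1e_2=e^{-4\mathcal C},\qquad\mathbb Ee_1\bar e_2=e^{4\mathcal C}
$$
now give the covariance
$$
\begin{aligned}
R_{\rm long}(\mu,\nu)={}&\frac1{\pi^2}\,\partial_\mu\partial_\nu\mathcal C+\frac2\pi\big(\partial_\mu\mathcal C\;{\rm Im}\,\Omega_2+\partial_\nu\mathcal C\;{\rm Im}\,\Omega_1\big)\\
&+\frac12\,{\rm Re}\Big[\Omega_1\bar\Omega_2\big(e^{4\mathcal C}-1\big)+\Omega_1\Omega_2\big(e^{-4\mathcal C}-1\big)\Big].
\end{aligned}\tag{22}
$$
That one function governs both the smooth and the oscillating parts is familiar from the physical arguments of Haldane and of Andreev and Altshuler [16].

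For single traces we use the notation
$$
\mathcal N_a={\rm tr}\,f_a(N(H_a-E_a)),\qquad R[f_1,f_2]=\iint f_1(N(\mu-E_1))\,f_2(N(\nu-E_2))\,R(\mu,\nu)\,d\mu\,d\nu .
$$
For the pairs (19) we have proved
$$
{\rm Cov}(F_1,F_2)\prec(Nt)^{-2},\qquad{\rm Cov}(\mathcal N_1,\mathcal N_2)=R_{\rm long}[f_1,f_2]+O_\prec\big((Nt)^{-5/2}\big).\tag{23}
$$

We would like to take $t$ almost as large as $d$, but (19) forces $t\le u/2$. We must therefore control the effect of changing $r$. For an arbitrary Wigner pair put
$$
\Lambda=N^{-1}{\rm tr}\,A_1^2A_2^2=N^{-1}\|A_1A_2\|_{\rm HS}^2 .
$$
If $M_l=A_1U_lA_1$ and $M_l'=A_2U_l'A_2$ with $\|U_l\|,\|U'_l\|\le1$, Hölder's inequality gives
$$
|{\rm tr}\,M_1M_1'\cdots M_nM_n'|\le(N\Lambda)^n,\qquad|(M_1M_1')_{ij}|\le\Gamma\sqrt{N\Lambda},\qquad|(M_1M_1'M_2)_{ij}|\le\Gamma N\Lambda,\tag{24}
$$
and likewise with the two matrices interchanged. These are reduction inequalities of the kind used in [17]. Writing $\omega=|E_1-E_2|$, we claim that
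$$
\Lambda\prec1/\omega\qquad\text{whenever }1-r\le4N^{-\delta}\omega .\tag{25}
$$

Let $z_a=E_a\pm i\eta_a$ with $1/N\le\eta_a\le1$. Put $G_a=G_a(z_a)$, $T=N^{-1}{\rm tr}\,G_1G_2$ and $\Delta=H_2-H_1$. The inequalities (24) apply to $G_a$, to $G_a^*$, and to $N^{-1}$ times a product of two of these with the same $a$. In particular $|T|\le\Lambda$.

A derivative of $(G_2G_1)_{ji}$ is a sum of products of resolvent entries with one entry of $G_2G_1$. A derivative of $NT$ contains instead one entry of an alternating product of three resolvents, or two entries of alternating products of two. So at every fixed order
$$
|\partial^\alpha(G_2G_1)_{ji}|\le C\,\Gamma^C\sqrt{N\Lambda},\qquad|\partial^\alpha T|\le C\,\Gamma^C\Lambda .
$$
The resolvent identity reads
$$
(z_2-z_1)\,T=N^{-1}{\rm tr}(G_1-G_2)+N^{-1}\sum_{i,j}\Delta_{ij}(G_2G_1)_{ji}.
$$
Multiply it by $Q=T^{p-1}\bar T^p$ and take expectations. The first term on the right is at most $2\,\mathbb E\,\Gamma\Lambda^{2p-1}$. In the second we use the cumulant expansion [5, 7]. It writes $\mathbb E\Delta_{ij}Z$ as the sum over $\alpha$ of $\mathbb E\,\partial^\alpha_{h_{ij}}Z/\alpha!$ times the joint cumulant of $\Delta_{ij}$ with the components of $h_{ij}$ listed in $\alpha$, plus a Taylor remainder. All derivatives of $Z=(G_2G_1)_{ji}Q$ are $\prec N^{4p}$ under small changes, and are polynomially bounded. Truncation at a high enough order therefore leaves a total remainder $O(1)$.

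Write $\partial^{(a)}_{ij}=\partial/\partial(H_a)_{ij}$. By (2), the second cumulants contribute
$$
\frac{1-r}{N^2}\sum_{i,j}\mathbb E\,\big(\partial^{(2)}_{ji}-\partial^{(1)}_{ji}\big)\big[(G_2G_1)_{ji}\,Q\big].
$$
When the derivative falls on $(G_2G_1)_{ji}$, we get $(1-r)\,TQ\,N^{-1}{\rm tr}\,G_a$. When it falls on $Q$, we get $1-r$ times $2p-2$ factors $T$ or $\bar T$, times a trace such as $N^{-3}{\rm tr}(G_2G_1^2G_2G_1)$. Each such trace is at most $\Lambda^2$ by (24). So the contribution is at most $C(1-r)\,\mathbb E\,\Gamma\Lambda^{2p}$.

Since $\mathbb E|\Delta_{ij}|^2=2(1-r)/N$, a cumulant of order $n\ge3$ is $O(\sqrt{1-r}\,N^{-n/2})$ by the Cauchy–Schwarz inequality. These terms contribute at most
$$
C\,\mathbb E\,\Gamma^C\sqrt{(1-r)\Lambda}\;\Lambda^{2p-1}\le C\,\mathbb E\,\Gamma^C\big(\Lambda^{2p-1}+(1-r)\Lambda^{2p}\big).
$$
Altogether,
$$
\omega\,\mathbb E|T|^{2p}\prec1+\mathbb E\Lambda^{2p-1}+(1-r)\,\mathbb E\Lambda^{2p}.\tag{26}
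$$
By (6), $\Lambda$ is at most $O_\prec(1)$ plus $C$ times a sum of $O(\log^2N)$ quantities $|T|$, all with the same $E_1,E_2$. Hence $y=\|\omega\Lambda\|_{L^{2p}}$ obeys $y^{2p}\prec1+y^{2p-1}+N^{-\delta}y^{2p}$, which forces $y\prec1$. As $p$ is arbitrary, (25) follows.

Suppose now that the pair contains an independent additive Gaussian pair. Vary $r$ by changing only the cross covariance of that component. This leaves $\kappa_{ab}$ and the law of each $H_a$ unchanged, and Gaussian integration by parts gives
$$
\partial_r^k\,{\rm Cov}(F_1,F_2)=\mathbb E\Big(\frac1N\sum_{i,j}\partial^{(1)}_{ij}\partial^{(2)}_{ji}\Big)^kF_1F_2\qquad(k\ge1).
$$
Insert (7). Each summation index occurs once in an entry of $G_1$ or $G_1^2/N$, and once, in the opposite position, in an entry of $G_2$ or $G_2^2/N$. The sums therefore close into alternating traces, with $k$ factors of each type in all. By (24), their product times $N^{-k}$ is at most $\Lambda^k$, apart from negative powers of $|{\rm Im}\,\xi|$ that $\chi$ absorbs. Undifferentiated traces are $\prec1$. By (25),
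$$
\partial_r^k\,{\rm Cov}(F_1,F_2)\prec\omega^{-k}\qquad\text{whenever }1-r\le4N^{-\delta}\omega .\tag{27}
$$

We can now dispense with the assumption (19). We use the elementary extrapolation formula
$$
\Phi(0)=\sum_{j=1}^k(-1)^{j+1}\binom kj\Phi(j\tau_0)+O\Big(\tau_0^k\sup_{[0,k\tau_0]}|\Phi^{(k)}|\Big),\tag{28}
$$
whose coefficients sum to one. Fix $k>10/\delta$, and let $H$ be any Wigner pair with $Nd\ge N^{4\delta}$.

First apply (28) to the flow $H^\tau$, with $\tau_0=N^{-\delta}$. By (12), the covariance for $H$ is, up to $O(N^{-9})$, a fixed linear combination of the covariances for the pairs $H^{j\tau_0}$. Each of these has a Gaussian component whose covariance matrix, in units of $1/N$, is $g\,(r_{ab})$ with $g\asymp N^{-\delta}$. If $1-r\ge dN^{-\delta}$, the least eigenvalue of this matrix is at least $c\,dN^{-2\delta}$.

If $1-r<dN^{-\delta}$, then $\omega\ge d/2$. In this case apply (28) again, lowering the cross covariance of the Gaussian component in steps of $dN^{-2\delta}$. The total change is much smaller than $g$, and the hypothesis of (27) holds throughout. The error is again $O(N^{-9})$. After any positive number of steps, the least eigenvalue is at least $dN^{-2\delta}$.

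In both cases we can split off independent GUE components, and write each resulting pair in the form (19) with $t=dN^{-3\delta}$. So (23) applies to each of them.

It remains to recombine the main terms. On the support of the test functions, $|1-re^{i(\theta-\phi)}|\asymp d$ and $|1-re^{i(\theta+\phi)}|\asymp1$. Hence (22) gives $|\partial_r^n\partial_\kappa^\alpha R_{\rm long}|\le Cd^{-2-n}$. Applying (28) to $R_{\rm long}$ itself shows that the same linear combinations reproduce $R_{\rm long}[f_1,f_2]$ at the original $r$ and $\kappa_{ab}$, up to $O(N^{-9})$. Thus (23), with $t=dN^{-3\delta}$, holds for every Wigner pair with $Nd\ge N^{4\delta}$.

We turn finally to short distances, $d\le N^{-5/6}$, and put $d_*=d+1/N$. The normalized fourth moments of a Wigner pair are within $C\sqrt{1-r}$ of those of $(H_1,H_1)$. By (14), at a cost $O_\prec(\sqrt{d_*})$, we may replace $H_2$ by $rH_1+\sqrt{1-r^2}\,V$, with $V$ an independent GUE matrix. We may then assume $u>0$, since $u=0$ follows by continuity at fixed $N$.

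By (12) and (28), it suffices to treat this pair after it has flowed for a time $t\asymp N^{-\delta}$. It then has the law of
$$
\big(e^{-t}(W+B(s)),\ e^{-t-u}(W+B(s'))\big),\qquad W=H_1,\quad s=e^{2t}-1,\quad s'=e^{2(t+u)}-1 .
$$
By (18), the covariance of the conditional means given $W$ is $\prec\Psi^4$. The conditional covariance has density
$$-e^{2t+u}K(s,x;s',x')\,K(s',x';s,x),\qquad x=e^t\mu,\quad x'=e^{t+u}\nu .$$

Use (16) with $\zeta=\zeta(\mu)$ for both kernels. Their double integrals differ from the one already studied by a factor $e^{q(w)}$ or $e^{-q(z)}$. Here $\ell q'(\zeta)=O(d_*\sqrt{N/t})$ and $\ell^2q''=O(u/t)$ tend to zero. Taking absolute values therefore bounds the double integrals by $O_\prec(N\Psi e^{\pm{\rm Re}\,q(\zeta)})$.

In the single integrals put $w={\rm Re}\,\zeta+2ik\sinh t$. With $\gamma=\sinh t/\sinh(t+u)$, one has exactly
$$
q(w)-{\rm Re}\,q(\zeta)=iky+\tilde u\,(k^2-\sin^2\theta),\qquad y=\gamma N(\mu\cosh u-\nu),\quad\tilde u=\gamma N\sinh u .
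$$
The density is thus $\gamma N^2\,[J_-+O_\prec(\Psi)]\,[J_++O_\prec(\Psi)]$, where
$$
J_-=\int_{|k|<\sin\theta}\frac{dk}{2\pi}\,e^{iky+\tilde u(k^2-\sin^2\theta)},\qquad J_+=\int_{|k|>\sin\theta}\frac{dk}{2\pi}\,e^{iky-\tilde u(k^2-\sin^2\theta)} .
$$
We have $|J_-|\le1$. The function $J_+$ is bounded if $\tilde u\ge1$, and is otherwise a bounded multiple of a heat kernel plus a bounded function. So $|J_+|$ has bounded integral over every unit interval of $y$, and the error terms contribute $O_\prec(\Psi)$ to the covariance.

In the main term, change variables from $\nu$ to $y$. The Jacobian cancels $\gamma$, and the argument of $f_2$ becomes $N(\mu-E_2)-y+O(Nd_*^2/t)$. Moreover, for $f\in C_c^\infty$ and $\hat f(k)=\int f(y)e^{iky}dy$,
$$
\int fJ_-J_+\,dy=\frac1{4\pi^2}\iint_{|k|<\sin\theta<|k'|}\hat f(k+k')\,e^{-\tilde u(k'^2-k^2)}\,dk\,dk' .
$$
Replacing $\tilde u=Nu(1+O(u/t))$ by $Nu$ thus costs $O(u/t)$. Both of these errors are $O(N^{-1/2})$ for small $\delta$. We arrive, with total error $O_\prec(\sqrt{d_*}+N^{(\delta-1)/2})$, at the Simons–Altshuler function
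$$
R_{\rm short}(\mu,\nu)=\frac{N^2}{\pi^2}\int_0^{\sin\theta}\!dk\int_{\sin\theta}^\infty\!dk'\;e^{-Nu(k'^2-k^2)}\cos\big(Nk(\mu-\nu)\big)\cos\big(Nk'(\mu-\nu)\big).\tag{29}
$$
At $u=0$ it is read as a distribution.

Since $\delta$ is arbitrarily small, and ${\rm Cov}(F_1,F_2)\prec1$ covers the range $Nd\le N^{4\delta}$, we have proved the following.

**Theorem.** *Let $(H_1,H_2)$ be a Wigner pair in the sense of (2). Let $E_1,E_2$ lie in a fixed compact subset of $(-2,2)$, and put $d=1-r+|E_1-E_2|$. For every $\epsilon>0$, the following hold uniformly in the energies, in $r\in[0,1]$, and in the entry laws.*

*(i) Any two local observables satisfy*
$$
|{\rm Cov}(F_1,F_2)|\le CN^\epsilon(1+Nd)^{-2}.\tag{30}
$$

*(ii) Let $\mathcal N_a={\rm tr}\,f_a(N(H_a-E_a))$ with real $f_a\in C_c^\infty(\mathbb R)$. If $d\ge N^{-1+\epsilon}$, then, with $R_{\rm long}$ given by (20)–(22),*
$$
{\rm Cov}(\mathcal N_1,\mathcal N_2)=R_{\rm long}[f_1,f_2]+O\big(N^\epsilon(Nd)^{-5/2}\big).\tag{31}
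$$

*(iii) If $d\le N^{-5/6}$, then, with $R_{\rm short}$ given by (29),*
$$
{\rm Cov}(\mathcal N_1,\mathcal N_2)=R_{\rm short}[f_1,f_2]+O\big(N^\epsilon(d+1/N)^{1/2}\big).\tag{32}
$$

*In particular, using (31) for $d\ge N^{-5/6}$ and (32) otherwise, the error is always $O(N^{-1/12+\epsilon}(1+Nd)^{-2})$.*

Let us look at some limits. Suppose first that $r$ stays away from $1$, and smooth both densities over bulk windows of width at least $N^{-1+\epsilon}$. A partition of unity at scale $1/N$ reduces this to (31), and integration by parts removes every term containing an $\Omega_a$. What survives is
$$
\frac1{\pi^2}\,\partial_\mu\partial_\nu\mathcal C=\big[\text{right side of (1)}\big]+\frac{\kappa_{12}}{2\pi^2}\,\frac{\cos2\theta\,\cos2\phi}{\sin\theta\,\sin\phi}.\tag{33}
$$
For these pairs, (1) is therefore the limiting smoothed correlation exactly when $\kappa_{12}\to0$. This agrees with what [5, 6] lead one to expect on the global scale.

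In the intermediate range $N^{-1+\epsilon}\le d\ll1$, the three cumulants differ from one another by $O(\sqrt d)$, and they cancel from the leading part of (22). With $b=2u\sin\theta$,
$$
R_{\rm long}=\frac1{2\pi^2}\left[\frac{b^2-(\mu-\nu)^2}{\big(b^2+(\mu-\nu)^2\big)^2}+\frac{\cos\big(2\pi N\int_\nu^\mu\rho\big)}{b^2+(\mu-\nu)^2}\right]+O(d^{-3/2}).\tag{34}
$$
Here the correlation is universal, oscillations included. At $\mu=\nu$ it is twice the smoothed value $1/(8\pi^2u^2\sin^2\theta)$ found in [1]. Formula (34) also shows that the exponent $2$ in (30) cannot be improved.

Two couplings illustrate the result. Case (A) is the model of [1], in the form $H_a=(H_{0a}+s_a\varphi)/\sqrt{1+s_a^2}$. Take fixed $s_a>0$, and let $H_{01},H_{02},\varphi$ be independent Wigner matrices normalized as in (2). Then
$$
r=\frac{s_1s_2}{\sqrt{(1+s_1^2)(1+s_2^2)}},\qquad\kappa_{12}=r^2\kappa(\varphi),
$$
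where $\kappa(\varphi)$ is the fourth cumulant of the common disorder. The cumulants of $H_{01}$ and $H_{02}$ are invisible after smoothing. They do, however, change the amplitude and phase of the oscillations, through (21).

In case (B), $H_2$ is obtained from $H_1$ by resampling each entry independently with probability $1-r$. Then $\kappa_{12}=r(\kappa_{11}+1-r)$. For fixed $0<r<1$, formula (1) thus needs correction even when each matrix separately is a GUE matrix. If only of order $N$ of the entries are resampled, (32) gives the Simons–Altshuler law, although the perturbation is sparse and far from Gaussian.

To summarize, for complex Wigner pairs satisfying (2), the leading correlation between the two bulk spectra is now known at the resolution of single levels, at every distance and every coupling strength. It is universal when $d\to0$, and depends on three fourth cumulants when $d$ is of order one. The spectral edges, real symmetric matrices, and the conjecture of [1] on the trace class are not addressed here.
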